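# Cramér–Rao Exponents and the Noise Threshold for Decomposition of Random Arrays with Many Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uniqueness of a parallel factor (PARAFAC) decomposition does not reveal the signal-to-noise ratio (SNR) needed to find it. This paper determines that SNR, to exponential order, for random arrays with $N\to\infty$ dimensions of bounded size and $e^{RN}$ components. The factor vectors are independent, their laws repeat periodically across dimensions, and the gains and noise are complex Gaussian. For arbitrary laws with nonsingular correlation matrices, the Cramér–Rao bound (CRB) of a typical component has three regimes. It matches the single-component bound when $R$ is below the average von Neumann entropy of those matrices. It then grows exponentially, with an exponent given by a single-letter formula, and it is infinite beyond a second critical rate. Under a negative-moment condition, which admits correlated Gaussian and Vandermonde factors but excludes finite alphabets, the second rate is the parameter-counting limit and the CRB exponent is the threshold for blind recovery. Below the threshold, no estimator finds a typical component. Above it, an estimator that knows the laws attains the CRB exponent in time polynomial in the number of array entries. If the SNR also exceeds a fixed power of that number, alternating least squares started from this estimator attains the CRB itself, to first order.**

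***Index Terms*—Cramér–Rao bound, diversity, least squares method, multidimensional signal processing, von Neumann entropy.**

## I. Introduction

An array with three or more dimensions can determine its rank-one components uniquely [15], [19]. For generic factors and many small dimensions, uniqueness persists until the number of parameters is comparable to the number of entries [4]. These statements are algebraic. They do not distinguish nearly orthogonal factors from strongly correlated ones, although the difference decides whether the components can be found in noise.

Liu and Sidiropoulos [16] took up the statistical question. They derived Cramér–Rao bounds (CRBs) for three- and four-way parallel factor (PARAFAC) models, and proved that uniqueness requires certain Khatri–Rao products to have full column rank. Their experiments showed that an extra dimension lowers the CRB, and that the best kind of diversity depends on the correlation of the factors. They also found that knowing a factor matrix often helps little, and that alternating least squares (ALS) comes close to the bound. Two questions underlie these observations. How many components does a given amount of diversity support at a given signal-to-noise ratio (SNR)? Does the CRB, a local bound, give the right answer?

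Later work has produced scale-invariant bounds [22] and results on the average of the related condition number [6]. Khatri–Rao products of random factors have been analyzed for isotropic factors [1], [27], and bounded from below for perturbed ones [3], [13]. These results do not identify the exponential cost of correlation. On the computational side, Kruskal's condition is now known to permit polynomial-time decomposition [20]. For a random or perturbed cubical array with $D$ entries, the published polynomial-time guarantees that we know of end near $\sqrt D$ components [3], [17]. For three dimensions there is evidence that this limit is inherent [29], and for three and four it has been exceeded in superpolynomial time [14].

This paper answers both questions, to exponential order, for random arrays with many dimensions of bounded size. Arrays with several short dimensions arise, for example, in tensor-based modulation [8]. The first contribution is the exact exponent of the CRB of a typical component, for arbitrary factor laws with nonsingular correlation matrices. Each dimension contributes one additive term to the formula. The exponent is unchanged if all factor matrices are known, and the CRB becomes infinite at the same rate at which the Khatri–Rao products of [16] lose almost all of their rank.

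The second contribution concerns laws that satisfy a negative-moment condition. For these, the CRB exponent is the threshold for blind recovery by any method, and it is attained in polynomial time. At a sufficiently high polynomial SNR, ALS initialized in this way attains the full CRB matrix to first order.

Several ideas are borrowed. The typical-subspace argument behind the entropy threshold comes from coding for pure-state quantum channels [12]. The function in our formula is a Petz–Augustin information, whose fixed-point equation is known; see [18] and its references. Our prefilter is a constrained form of the normalization of Tyler [25] and Forster [11]. The estimator is a group lasso [30] over local subspaces, related to continuous basis pursuit [10] and convex tensor decomposition [21]. Its analysis uses a primal–dual witness [28], random signs [7], and decoupling [23].

Section II sets up the model, and Section III states the main results. Section IV interprets them. Section V gives necessary conditions for recovery, Section VI treats ALS, and Section VII concludes. The longer proofs are in the Appendices.

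The following notation is used.

| Symbol | Meaning |
|---|---|
| $A^{\mathrm H}$, $A^\dagger$ | Conjugate transpose, pseudo-inverse |
| $\otimes$, $\odot$ | Kronecker and Khatri–Rao products |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector or tuple, spectral norm of a matrix |
| $P_V$ | Orthogonal projector onto the subspace $V$ |
| $\preceq$ | Positive semidefinite order |
| $S(Q)$ | Von Neumann entropy $-\operatorname{tr}Q\log Q$, in nats |
| w.h.p. | With probability tending to one as $N\to\infty$ |

## II. Random Multidimensional Modeling

Let $\mu_1,\mu_2,\ldots$ be a fixed periodic sequence of laws, where $\mu_n$ is supported on the unit sphere of $\mathbb C^{I_n}$ and $I_n\ge2$. We assume throughout that the correlation matrices $\Gamma_n=\mathbb E_{\mu_n}aa^{\mathrm H}$ are nonsingular. An average over one period is written $\operatorname{av}_n$, and $N$ runs through multiples of the period.

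Fix a *rate* $R>0$, and put $F=\lfloor e^{RN}\rfloor$ and $D=I_1\cdots I_N$. The vectorized data array is

$$y=\sum_{f=1}^F t_f+\sigma w,\qquad t_f=g_fx_f,\qquad x_f=a_f^{(1)}\otimes\cdots\otimes a_f^{(N)}. \tag{1}$$

Here $a_f^{(n)}\sim\mu_n$ is column $f$ of the factor matrix $A^{(n)}$. The gains $g_f$ and the entries of $w$ are $\mathcal{CN}(0,1)$. All these variables are independent. The SNR per component is $1/\sigma^2$.

*Definition 1:* The laws are *regular* if, for some $\theta>0$ and every $n$,

$$\sup_{\|u\|=1}\mathbb E_{\mu_n}|u^{\mathrm H}a|^{-\theta}<\infty .$$

Every law with a bounded density on the real or complex sphere is regular. This includes normalized Gaussian vectors with any mean and any nonsingular covariance. A normalized Vandermonde vector is also regular if its generator has a bounded density on the unit circle. A law that gives positive mass to one direction is not regular.

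### A. The CRB of a Component

Taking the terms $t_f$ as parameters removes the scale ambiguity. For a rank-one array $x$, let $T^{(n)}(x)$ be the subspace obtained by letting its $n$th factor range over $\mathbb C^{I_n}$. The tangent space $T(x)=\sum_nT^{(n)}(x)$ has dimension $\nu=1+\sum_n(I_n-1)$.

Let $U_f$ be an orthonormal basis of $T(x_f)$, and let $U=[U_1,\ldots,U_F]$. In these coordinates the Fisher information matrix is $\sigma^{-2}U^{\mathrm H}U$. With $V=\sum_{f'\ne f}T(x_{f'})$, the bound on the total variance of an unbiased estimator of $t_f$ is

$$\mathrm{CRB}_f=\sigma^2\operatorname{tr}\left[U_f^{\mathrm H}(\mathbf I-P_V)U_f\right]^{-1},$$

taken to be infinite if the matrix is singular. A single component would give $\nu\sigma^2$. If all factor matrices are known and only the gains are estimated, the bound is

$$\mathrm{CRB}_f^0=\frac{\sigma^2}{\operatorname{dist}^2\left(x_f,\operatorname{span}\{x_{f'}:f'\neq f\}\right)}\le \mathrm{CRB}_f .$$

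### B. The Exponent

*Definition 2:* For $s\ge0$, let

$$\psi_n(s)=\inf_{Q\succ0,\ \operatorname{tr}Q=1}\mathbb E_{\mu_n}\log\left(a^{\mathrm H}Q^{-s}a\right),\qquad \psi(s)=\operatorname{av}_n\psi_n(s).$$

The *CRB exponent* and the two *critical rates* are

$$\mathcal E(R)=\sup_{s\ge0}\,[sR-\psi(s)],\qquad R_S=\operatorname{av}_nS(\Gamma_n),\qquad R_C=\lim_{s\to\infty}\frac{\psi(s)}s . \tag{2}$$

The quantity $\psi_n(s)/s$ is the Petz–Augustin information of order $1+s$, called a weighted divergence radius in [18].

For fixed $a$ and $Q$, the function $s^{-1}\log(a^{\mathrm H}Q^{-s}a)$ is nonnegative and nondecreasing in $s$. Its limit at zero has mean $-\operatorname{tr}\Gamma_n\log Q\ge S(\Gamma_n)$, with equality at $Q=\Gamma_n$. Hence $\psi(s)/s$ is nondecreasing, with limits $R_S$ and $R_C$. The choice $Q=\mathbf I/I_n$ gives $R_C\le\operatorname{av}_n\log I_n$.

It follows that $\mathcal E$ vanishes for $R\le R_S$, is positive and finite for $R_S<R<R_C$, and is infinite for $R>R_C$. Being convex, it is continuous below $R_C$.

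If $u$ is a unit eigenvector for the least eigenvalue of $Q$, then $a^{\mathrm H}Q^{-s}a\ge I_n^s|u^{\mathrm H}a|^2$. For regular laws this gives $\psi_n(s)\ge s\log I_n-O(1)$, so

$$R_C=\operatorname{av}_n\log I_n,\qquad e^{NR_C}=D . \tag{3}$$

## III. Roadmap of Results

Statements about component $f$ refer to any fixed index. By symmetry and Markov's inequality, they then hold w.h.p. for all but $o(F)$ components. The first result, proved in Appendix A, does not require regularity.

*Theorem 1:* (*CRB of a typical component.*) Consider model (1) with $\sigma>0$.

1. If $R<R_S$, then $\mathrm{CRB}_f/(\nu\sigma^2)\to1$ in probability.
2. If $R<R_C$, then both $N^{-1}\log(\mathrm{CRB}_f/\sigma^2)$ and $N^{-1}\log(\mathrm{CRB}_f^0/\sigma^2)$ converge in probability to $\mathcal E(R)$.
3. If $R>R_C$, then $\mathrm{CRB}_f=\mathrm{CRB}^0_f=\infty$ w.h.p.

A typical term has norm of order one. For $\sigma^2=e^{-BN}$, the CRB therefore predicts recovery when $B>\mathcal E(R)$ and failure when $B<\mathcal E(R)$. It proves neither, because it ignores distant alternative fits and biased estimators. The next result establishes the first prediction for regular laws.

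*Theorem 2:* (*Attainment in polynomial time.*) Let the laws be regular. Fix $R<R_C$, $B>\mathcal E(R)$, and $\epsilon>0$, and let $\sigma^2=e^{-BN}$. There is an estimator that maps $y$ to $F$ arrays of rank at most one, using $D^{O(1)}$ operations. W.h.p., its outputs can be ordered so that

$$\|\hat t_f-t_f\|^2\le\sigma^2e^{N(\mathcal E(R)+\epsilon)}$$

for all but $o(F)$ indices $f$.

The estimator and the degree of the polynomial depend on the laws and on $R$, $B$, and $\epsilon$. We count real arithmetic operations, and treat the singular value decomposition as a polynomial-time primitive.

Appendix B constructs a prefilter that removes the correlation of the factors while keeping every term rank one across blocks of dimensions. It attenuates a typical term by essentially $e^{-N\mathcal E(R)}$ in power. Appendix C decomposes the filtered array, whose terms now have exponentially different strengths. The second prediction is proved in Section V.

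## IV. Discussion and Illustration of Results

*Diversity tradeoff.* By Theorems 2 and 3, the supremum of the recoverable rates for regular laws at SNR $e^{BN}$, $B>0$, is

$$R(B)=\inf_{s>0}\frac{B+\operatorname{av}_n\psi_n(s)}{s}.$$

As $B\downarrow0$, dimension $n$ contributes $S(\Gamma_n)$. For large $B$ it contributes $\log I_n$. A large antenna array that sees a narrow sector has large $I_n$ but small entropy. It can therefore be worth less than a short spreading code at low SNR, and more at high SNR.

*A closed-form example.* In every dimension, let the entries of $a$ have fixed powers $p_i>0$ and independent uniform phases. For $s\ge0$, let $q$ be the probability vector with $q_i\propto p_i^{1/(1+s)}$. The matrix $Q=\operatorname{diag}(q)$ solves the fixed-point equation (7) below. If $p$ is not uniform, Remark 2 gives

$$R=-\sum_iq_i\log q_i,\qquad \mathcal E(R)=\sum_iq_i\log\frac{q_i}{p_i}.$$

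For $p=(0.9,0.1)$, the values are as follows.

| Rate (bits per dimension) | $\le0.469$ | 0.722 | 0.881 | 0.971 | $\to1$ |
|---|---|---|---|---|---|
| Required SNR (dB per dimension) | 0 | 0.19 | 0.67 | 1.35 | 2.22 |

*Known factors.* Theorem 1 gives an asymptotic form of the observation in [16] that a known factor matrix helps little. Even knowing all of them leaves the exponent unchanged.

*Unfolding.* In any three-way unfolding, the two smaller sizes have product at most $D^{2/3}$. For regular laws and $2R_C/3<R<R_C$, every such unfolding violates the necessary uniqueness condition of [16]. Theorem 2 still applies in this range.

*Scope.* The trace of the whole CRB matrix may be dominated by rare components, and its exponent is not determined here. Also, Theorem 2 recovers the terms that generated the data. It does not assert that no other decomposition exists.

## V. Necessary Conditions for Recovery

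All the lower bounds below $R_C$ rest on the quantity

$$\phi_f(\tau)=x_f^{\mathrm H}\Big(\tau \mathbf I+\sum_{f'\ne f}x_{f'}x_{f'}^{\mathrm H}\Big)^{-1}x_f .$$

This is the output signal-to-interference-plus-noise ratio of the best linear receiver that knows all the factors, at noise variance $\tau$.

*Lemma 1:* If $B<\mathcal E(R)$, then $\phi_f(e^{-BN})\to0$ in probability.

*Proof:* By (2), we can choose $s\ge0$, a periodic sequence of unit-trace $Q_n\succ0$, and $\delta>0$ such that

$$s(R-\delta)-\bar\psi-\delta\ge B+\delta,\qquad \bar\psi:=\operatorname{av}_n\mathbb E\log(a^{\mathrm H}Q_n^{-s}a).$$

Put $\mathbf Q=Q_1\otimes\cdots\otimes Q_N$ and $\tau=e^{-BN}$. Call $f$ typical if $x_f^{\mathrm H}\mathbf Q^{-s}x_f\le e^{N(\bar\psi+\delta)}$. Each $f$ is typical w.h.p., by the law of large numbers.

Let $\Pi$ be the spectral projector of $\mathbf Q$ for eigenvalues at least $e^{-N(R-\delta)}$. Its rank is at most $e^{N(R-\delta)}$, and every typical $f$ satisfies $\|(\mathbf I-\Pi)x_f\|^2\le\tau e^{-\delta N}$.

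Let $W$ be the sum of $x_fx_f^{\mathrm H}$ over typical $f$. The matrix inversion lemma and monotonicity of the inverse give

$$\sum_{f\text{ typical}}\frac{\phi_f(\tau)}{1+\phi_f(\tau)}\le\operatorname{tr}W(\tau\mathbf I+W)^{-1}\le\operatorname{rank}\Pi+\frac{\operatorname{tr}(\mathbf I-\Pi)W}{\tau}=o(F).$$

The second inequality holds because the eigenvalues of $W$ after the largest $\operatorname{rank}\Pi$ sum to at most $\operatorname{tr}(\mathbf I-\Pi)W$. Take expectations and use symmetry in $f$. ■

*Theorem 3:* Consider model (1) with $\sigma>0$.

1. Let $R<R_C$ and $\epsilon>0$. Every estimator of $t_f$, biased or not, satisfies w.h.p.
$$\|\hat t_f-t_f\|^2\ge e^{-\epsilon N}\min\{1,\sigma^2e^{N\mathcal E(R)}\},$$
even if it is given all the factor matrices.
2. Let the laws be regular, and let $\sigma^2=e^{-BN}$ with $B<\mathcal E(R)$. For any list of $F$ unit rank-one arrays computed from $y$, w.h.p. no member $z$ satisfies $|z^{\mathrm H}x_f|\ge1/2$.

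*Proof:* Given $y$ and the factor matrices, $g_f$ is complex Gaussian with variance $1/(1+\phi_f(\sigma^2))$. Take $\tau=e^{-N(\mathcal E(R)-\epsilon/2)}$. Since $\phi_f(\sigma^2)\le\max\{1,\tau/\sigma^2\}\,\phi_f(\tau)$, Lemma 1 shows that this variance is w.h.p. at least $\frac12\min\{1,\sigma^2/\tau\}$. A complex Gaussian of variance $v$ lies in any given disk of squared radius $\eta v$ with probability at most $\eta$. This proves part 1.

For part 2, condition on all the factors. The laws of $y$ and $y-t_f$ are Gaussian, with relative entropy $\phi-\log(1+\phi)$, where $\phi=\phi_f(\sigma^2)$. By Lemma 1 and Pinsker's inequality, replacing $y$ by $y-t_f$ changes the success probability by $o(1)$. The list is then independent of $x_f$. By the small-ball estimate (12) in Appendix C, each member succeeds with probability $o(1/F)$. ■

Theorem 1 also locates the rate at which the Khatri–Rao products in the necessary condition of [16] collapse.

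*Corollary 1:* Fix $n$, and consider the Khatri–Rao product of all factor matrices except $A^{(n)}$. Its rank divided by $F$ converges in probability to one if $R<R_C$, and to zero if $R>R_C$.

*Proof:* Including another factor with nonzero columns cannot lower the rank. For $R<R_C$, omit the whole period containing $n$ and apply part 2 of Theorem 1 to the remaining dimensions. All but $o(F)$ columns then lie outside the span of the others. For $R>R_C$, the proof of part 3 places all but $o(F)$ columns of $A^{(1)}\odot\cdots\odot A^{(N)}$ in a subspace of dimension $o(F)$. ■

*Remark 1:* Without regularity, $R_C$ can be smaller than the counting limit. If every dimension has the same law on $\mathbb C^2$, and one direction has probability $\alpha\ge1/2$, then (8) below shows that $R_C$ is the binary entropy of $\alpha$.

## VI. Multilinear ALS Performance

One ALS sweep updates the $N$ factor matrices in turn by least squares, with the gains absorbed into the matrix being updated. Let $t^{(k)}$ be the tuple of rank-one terms after $k$ sweeps, and let $t=(t_f)_f$.

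Split $\sigma U^\dagger w$ into blocks $c_f$, and put $e^\circ=(U_fc_f)_f$. When $U$ has full column rank, $\sigma U^\dagger w$ is conditionally Gaussian with covariance $\sigma^2(U^{\mathrm H}U)^{-1}$. This is exactly the CRB matrix, so $e^\circ$ is the error of an efficient estimator.

*Theorem 4:* Let the laws be regular and $R<R_C$. There are a constant $A$ and an initializer using $D^{O(1)}$ operations, both depending on the laws and $R$, with the following property. If $0\le\sigma\le D^{-A}$, then w.h.p. $U$ has full column rank and, after the terms are reordered,

$$\|t^{(k)}-t-e^\circ\|\le\sigma^{5/4}+D^A\exp(-k/D^A)\qquad\text{for all }k\ge0 .$$

The initializer is the estimator of Theorem 2 with a different regularization weight. The proof is in Appendix D. It is a quantitative argument of the kind used for local convergence of ALS [26].

For $\sigma>0$, ALS thus attains the CRB to first order, for all components simultaneously, after $D^{O(1)}\log(1/\sigma)$ sweeps. For $\sigma=0$, it converges linearly to the true terms. The theorem does not cover the random initialization used in the simulations of [16].

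## VII. Conclusion

For random arrays with many dimensions of bounded size, one formula gives the exponent of the CRB of a typical component. Interference has no first-order cost below the average von Neumann entropy of the factors, and an exponential cost above it. For regular laws and complex Gaussian gains, the CRB, the best estimator, and a polynomial-time estimator all have the same SNR threshold exponent.

The polynomial has a large degree, so the estimator establishes attainability and is not a practical receiver. Attainment for finite alphabets and for real gains remains open.

## Appendix A
## Exponent of the CRB

We begin with two elementary estimates. Let $\mathbf L=L_1\otimes\cdots\otimes L_\ell$, where each $L_j$ has condition number at most $\chi$. For a unit $\ell$-way rank-one array $x$,

$$\mathbf LT(x)=T(\mathbf Lx),\qquad \|\mathbf Lv\|\ge\frac{\|\mathbf Lx\|\,\|v\|}{\chi\sqrt\ell}\quad(v\in T(x)). \tag{4}$$

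To see this, write $\mathbf Lv$ as an orthogonal sum of vectors $u_j\in T^{(j)}(\mathbf Lx)$, and note that $\|\mathbf L^{-1}u_j\|\le\chi\|u_j\|/\|\mathbf Lx\|$.

Next, choose $c>0$ with $\Gamma_n\succeq2c\mathbf I$ for all $n$. For every unit $u$, we have $|u^{\mathrm H}a|^2\ge c$ with probability at least $c$. Since $a^{\mathrm H}Q^{-s}a\ge1$ always,

$$\mathbb E\log(a^{\mathrm H}Q^{-s}a)\ge c\log\left(c\,\lambda_{\min}(Q)^{-s}\right). \tag{5}$$

*Lemma 2:* For $0<R<R_C$, there are $s\ge0$ and a periodic sequence of unit-trace $Q_n\succ0$ such that $\bar S:=\operatorname{av}_nS(Q_n)\ge R$,

$$s\bar S-\operatorname{av}_n\mathbb E\log(a^{\mathrm H}Q_n^{-s}a)=\mathcal E(R), \tag{6}$$

and

$$\mathbb E_{\mu_n}\tilde a\tilde a^{\mathrm H}=Q_n,\qquad\tilde a:=\frac{Q_n^{-s/2}a}{\|Q_n^{-s/2}a\|}. \tag{7}$$

*Proof:* If $R\le R_S$, take $s=0$ and $Q_n=\Gamma_n$. Otherwise, maximize $sR-\operatorname{av}_n\mathbb E\log(a^{\mathrm H}Q_n^{-s}a)$ jointly over $s$ and the $Q_n$.

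On the set where this objective is at least $\mathcal E(R)/2$, we have $s\ge\mathcal E(R)/(2R)$. Also, $s$ is bounded above because $R<R_C$. By (5), the $Q_n$ stay uniformly positive definite there. The maximum is therefore attained at an interior point.

At that point, $Z=Q_n^{-s}$ minimizes the scale-invariant function $\mathbb E\log(a^{\mathrm H}Za)+s\log\operatorname{tr}Z^{-1/s}$ over $Z\succ0$. For Hermitian $X$, its derivative along $Z^{1/2}(\mathbf I+\tau X)Z^{1/2}$ at $\tau=0$ is $\operatorname{tr}X(\mathbb E\tilde a\tilde a^{\mathrm H}-Q_n)$. This gives (7). Differentiating the objective in $s$ and using (7) gives $R=\bar S$, and hence (6). ■

*Lemma 3:* Let $0<R<R_C$ and $\epsilon>0$, and let $x$ be distributed as $x_f$. Uniformly over fixed subspaces $V$ with $\dim V\le e^{RN}$, w.h.p.

$$\operatorname{dist}^2(v,V)\ge e^{-N(\mathcal E(R)+\epsilon)}\|v\|^2\quad\text{for all }v\in T(x).$$

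If $R<R_S$, the exponential factor may be replaced by $1-o(1)$.

*Proof:* Apply Lemma 2 at a rate $R'\in(R,R_C)$ with $\mathcal E(R')\le\mathcal E(R)+\epsilon/2$. If $R<R_S$, take $R'<R_S$, so that $s=0$.

Put $\mathbf Q=\bigotimes_nQ_n$ and $\tilde x=\bigotimes_n\tilde a^{(n)}$. The projectors onto the spaces $T^{(n)}(\tilde x)$ commute, so $P_{T(\tilde x)}$ is bounded by their sum. By (7),

$$\mathbb EP_{T(\tilde x)}\preceq O(N)\,\mathbf Q .$$

Fix $0<\delta<R'-R$ with $s\delta<\epsilon/4$. Let $\Pi$ be the spectral projector of $\mathbf Q$ for the interval $[e^{-N(\bar S+\delta)},e^{-N(\bar S-\delta)}]$, and put $V'=\Pi\mathbf Q^{-s/2}V$.

The eigenvalues of $\mathbf Q$ form a product distribution, so $\operatorname{tr}(\mathbf I-\Pi)\mathbf Q$ is exponentially small by Hoeffding's inequality. So is $\operatorname{tr}P_{V'}\mathbf Q\le e^{N(R-\bar S+\delta)}$. By Markov's inequality, both $\|(\mathbf I-\Pi)P_{T(\tilde x)}\|$ and $\|P_{V'}P_{T(\tilde x)}\|$ are $o(1)$ w.h.p.

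On this event, $\operatorname{dist}(\Pi u,V')\ge(1-o(1))\|u\|$ for all $u\in T(\tilde x)$. Take $u=\mathbf Q^{-s/2}v$, and use $\|\Pi\mathbf Q^{-s/2}\|^2\le e^{sN(\bar S+\delta)}$. This yields

$$\operatorname{dist}^2(v,V)\ge(1-o(1))\,e^{-sN(\bar S+\delta)}\,\|\mathbf Q^{-s/2}v\|^2 .$$

For $s=0$ this is the last assertion. In general, apply (4), the law of large numbers to $\log\|\mathbf Q^{-s/2}x\|^2$, and (6). ■

*Proof of Theorem 1:* The space $\sum_{f'\ne f}T(x_{f'})$ is independent of $x_f$ and has dimension at most $\nu F$. Lemma 3, applied at rates slightly above $R$, gives part 1 and the upper bound in part 2. The lower bound follows from Lemma 1, because

$$\operatorname{dist}^2\left(x_f,\operatorname{span}\{x_{f'}:f'\ne f\}\right)\le\tau\phi_f(\tau).$$

For part 3, let $\lambda(a,Q)$ be the least eigenvalue of $Q$ whose eigenspace is not orthogonal to $a$. As $s\to\infty$, the function $s^{-1}\log(a^{\mathrm H}Q^{-s}a)$ increases to $-\log\lambda(a,Q)$.

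Put $C_n=\lim_{s\to\infty}\psi_n(s)/s$ and fix $\delta>0$. The sets of $Q$ with $s^{-1}\mathbb E\log(a^{\mathrm H}Q^{-s}a)\le C_n+\delta$ are nonempty and nested in $s$, and they are compact by (5). They have a common point $Q_n$. Monotone convergence gives $\mathbb E[-\log\lambda(a,Q_n)]\le C_n+\delta$. In particular,

$$C_n=\inf_Q\mathbb E_{\mu_n}[-\log\lambda(a,Q)] . \tag{8}$$

By the law of large numbers, $x_f$ lies w.h.p. in the span of the eigenvectors of $\bigotimes_nQ_n$ with eigenvalue at least $e^{-N(R_C+2\delta)}$. If $R>R_C+2\delta$, this space has dimension $o(F)$. Among the $x_f$ that it contains, only $o(F)$ can lie outside the span of the others. Symmetry in $f$ finishes the proof. ■

*Remark 2:* Any solution of (7) with $\bar S=R<R_C$ satisfies (6). Indeed, the left side of (6) is at most $\mathcal E(R)$ by definition. The proof of Lemma 3 shows that it bounds the CRB exponent at every smaller rate, and $\mathcal E$ is continuous.

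## Appendix B
## A Prefilter That Attains the Exponent

The transformation in Lemma 3 separates typical components only. Atypical ones can remain unresolved and cause interference far above the noise. The next lemma gives the stronger property that we need, a bound on every eigenvalue of the correlation matrix.

*Lemma 4:* Let the laws be regular, $0<R'<R_C$, and $\epsilon>0$. For every sufficiently large multiple $m$ of the period, there is a matrix $0\prec L\preceq\mathbf I$ such that $x=a^{(1)}\otimes\cdots\otimes a^{(m)}$ and $b=Lx/\|Lx\|$ satisfy

$$\mathbb Ebb^{\mathrm H}\preceq e^{-mR'}\mathbf I,\qquad-\mathbb E\log\|Lx\|^2\le m(\mathcal E(R')+\epsilon).$$

*Proof:* There is a constant $K$ such that every unit array $u$ satisfies

$$\mathbb E|u^{\mathrm H}x|^{-\theta}\le K^m . \tag{9}$$

Indeed, the first unfolding of $u$ has a singular value of at least $I_1^{-1/2}$. Contraction with $a^{(1)}$ therefore leaves an array of norm at least $I_1^{-1/2}|v^{\mathrm H}a^{(1)}|$, for a fixed unit vector $v$. Induction gives (9).

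Put $d=e^{mR'}$, which is less than the length of $x$ by (3). Maximize

$$\log\det M-d\,\mathbb E\log(x^{\mathrm H}Mx)\qquad\text{over }0\prec M\preceq\mathbf I .$$

Scaling $M$ up increases the objective, so we may require $\|M\|=1$. Then (9) bounds the second term, and the first tends to $-\infty$ as $M$ becomes singular. A maximizer exists. Let $L=M^{1/2}$.

For $X\succeq0$ and small $\tau>0$, the matrix $L(\mathbf I-\tau X)L$ is feasible. Optimality gives $d\operatorname{tr}(X\,\mathbb Ebb^{\mathrm H})\le\operatorname{tr}X$, which is the first assertion.

Let $P$ be the spectral projector of $M$ for eigenvalues below one. The matrix $L(\mathbf I+\tau P)L$ is also feasible for small $\tau>0$, so $\operatorname{tr}P\le d\operatorname{tr}(P\,\mathbb Ebb^{\mathrm H})\le d$. Since $M\succeq\mathbf I-P$, the norm $\|Lx\|$ is at least the distance from $x$ to a fixed subspace of dimension at most $d$.

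By Lemma 3, the nonnegative variable $\xi=-m^{-1}\log\|Lx\|^2$ exceeds $\mathcal E(R')+\epsilon/2$ with probability tending to zero as $m\to\infty$. By (9) and Jensen's inequality, $\mathbb Ee^{\theta\xi/2}\le K$. Uniform integrability gives the second assertion. ■

The following result is proved in Appendix C. It requires no lower bound on the gains.

*Proposition 1:* Fix $c_0,\epsilon,B'>0$ and $\lambda<1$. Let $z_f=b_{f,1}\otimes\cdots\otimes b_{f,\ell}$, $f\le F$, have independent unit factors. Suppose that their laws come from a fixed finite family, give zero mass to each direction, and have correlation matrices at most $\lambda\mathbf I$. Suppose also that $F\lambda^\ell\le e^{-c_0\ell}$. Let

$$y'=\sum_fh_fz_f+\sigma\mathbf Lw,$$

where $\mathbf L$ is deterministic, $\|\mathbf L\|\le1$, and $\max_f|h_f|\le e^\ell$ w.h.p. Assume that the phases of the $h_f$ are independent and uniform, and that the phases, $w$, and $(z_f,|h_f|)_f$ are mutually independent.

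Given $\gamma$ with $\max\{\sigma e^{\epsilon\ell},e^{-B'\ell}\}\le\gamma\le1$, one can compute $F$ vectors from $y'$ in $e^{O(\ell)}$ operations. W.h.p. as $\ell\to\infty$, they can be ordered so that $\|\hat v_f-h_fz_f\|\le3\gamma$ for every $f$.

*Proof of Theorem 2:* Fix $0<\epsilon_1<\min\{\epsilon,B-\mathcal E(R)\}/6$. Choose $R'\in(R,R_C)$ with $\mathcal E(R')\le\mathcal E(R)+\epsilon_1$, and take $m$ and $L$ from Lemma 4 with tolerance $\epsilon_1$.

Divide the dimensions into $\ell=\lfloor N/m\rfloor$ blocks of length $m$, and append any leftover dimensions to the last block. Let $\mathbf L$ apply $L$ to each block and the identity to the leftover dimensions. Then $y'=\mathbf Ly$ satisfies the hypotheses of Proposition 1, with

$$z_f=\frac{\mathbf Lx_f}{\|\mathbf Lx_f\|},\qquad h_f=g_f\|\mathbf Lx_f\|,\qquad\lambda=e^{-mR'},\qquad\gamma=\sigma e^{\epsilon_1N}.$$

The block laws give zero mass to each direction by (9) and the invertibility of $L$.

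To return to the original coordinates, we use the truncated multilinear singular value decomposition [9]. It maps an $r$-way array to an array of rank at most one, at distance at most $\sqrt r$ times that of the best such approximation. Truncate $\hat v_f$ as an $\ell$-way array, apply $\mathbf L^{-1}$, and truncate again as an $N$-way array. Call the result $\hat t_f$.

Suppose that $\gamma/|h_f|\le N^{-2}$. The first truncation has relative error at most $\rho=3(1+\sqrt\ell)\gamma/|h_f|$. It can be written as $h'\bigotimes_j(b_{f,j}+u_j)$ with $u_j\perp b_{f,j}$. Comparing orthogonal components gives $|h'-h_f|\le\rho|h_f|$ and $\|u_j\|\le2\rho$.

After $\mathbf L^{-1}$ is applied, the relative error is at most $(1+\rho)(1+2\|L^{-1}\|\rho)^\ell-1=O(\ell\rho)$. The second truncation multiplies it by at most $1+\sqrt N$. Hence

$$\|\hat t_f-t_f\|\le O(N^2)\,\frac{\gamma}{\|\mathbf Lx_f\|}\qquad\text{whenever }\frac{\gamma}{|h_f|}\le N^{-2}. \tag{10}$$

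For each $f$, w.h.p. $|g_f|^2\ge e^{-\epsilon_1N}$ and, by the law of large numbers, $\|\mathbf Lx_f\|^2\ge e^{-N(\mathcal E(R)+3\epsilon_1)}$. For such $f$, the ratio $\gamma/|h_f|$ is exponentially small. Then (10) bounds the squared error by $\sigma^2e^{N(\mathcal E(R)+6\epsilon_1)}$. Finally, $e^{O(\ell)}=D^{O(1)}$. ■

## Appendix C
## Decomposition of the Filtered Array

We prove Proposition 1. A grid fine enough to approximate each term with exponential accuracy would have superpolynomial size. We use a coarse grid and attach a small subspace to each of its points. Throughout, $\ell$ is large, $I_*$ bounds the block sizes, and $D\le I_*^\ell$ is the ambient dimension.

### A. Local Subspaces

For unit product vectors $z=\bigotimes_jb_j$ and $z'=\bigotimes_jb'_j$, define

$$d(z,z')^2=\frac1\ell\sum_j\left(1-|b_j^{\mathrm H}b'_j|^2\right).$$

This is a metric on directions, and $|z^{\mathrm H}z'|^2\le e^{-\ell d(z,z')^2}$.

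Let $E_j=\mathbf I-b_jb_j^{\mathrm H}$, acting on block $j$, and let $H_z=\sum_jE_j$. Let $P_\alpha(z)$ be the spectral projector of $H_z$ for eigenvalues at most $\alpha\ell$. Its range has an orthonormal basis of product vectors that differ from $z$ in at most $\alpha\ell$ blocks. For $\alpha,\beta,\tau\ge0$,

$$\|(\mathbf I-P_\beta(z'))P_\alpha(z)\|\le\exp\left(\ell\left[-\tau(\beta-\alpha)+e^\tau d(z,z')\right]\right). \tag{11}$$

To prove this, note that

$$e^{\tau E'_j}e^{-\tau E_j}=\mathbf I+(e^\tau-1)(E'_j-E_j)e^{-\tau E_j}.$$

Since $\sum_j\|E'_j-E_j\|\le\ell d(z,z')$, we get $\|e^{\tau H_{z'}}e^{-\tau H_z}\|\le\exp(e^\tau\ell d(z,z'))$. Combine this with $\|(\mathbf I-P_\beta(z'))e^{-\tau H_{z'}}\|\le e^{-\tau\beta\ell}$ and $\|e^{\tau H_z}P_\alpha(z)\|\le e^{\tau\alpha\ell}$.

Because no direction has positive mass, Dini's theorem shows that $\sup_{\|u\|=1}\mathbb E\exp(-\tau(1-|u^{\mathrm H}b|^2))\to0$ as $\tau\to\infty$. Apply Markov's inequality to the event $d^2\le1/\tau$. For every $K$, this gives a $\delta_0>0$ with

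$$\sup_z\Pr\{d(z,z_f)\le\delta_0\}\le e^{-K\ell}. \tag{12}$$

The same argument applies to the unfiltered $x_f$ for regular laws, with $\ell=N$. Since $|z^{\mathrm H}x_f|\ge1/2$ forces $d(z,x_f)^2\le(\log4)/N$, it supplies the estimate used in Theorem 3.

Note that $\lambda\ge1/I_*$, so $F\le I_*^\ell$. We now choose constants in the following order.

1. By (12), choose $\delta>0$ so that w.h.p. $d(z_f,z_{f'})>10\delta$ for all $f\ne f'$. Put $c=\min\{c_0,\delta^2\}/4$ and $\eta=e^{-c\ell}$.
2. Choose $0<\beta\le c/4$ so small that $\Lambda:=\binom{\ell}{\lfloor\beta\ell\rfloor}I_*^{\beta\ell}\le e^{\ell\min\{c/4,\epsilon\}}$. Write $P_f=P_\beta(z_f)$, with range $V_f$. Then $\dim V_f\le\Lambda$.
3. Put $\kappa=e^{-A\ell}$, with $A$ sufficiently large in terms of $B'$ and $I_*$.
4. By (11) with $\tau=(A+1)/\beta$, choose $0<\alpha\le\min\{\beta,\delta^2/2\}$ so that $d(z,z')^2\le2\alpha$ implies $\|(\mathbf I-P_\beta(z'))P_\alpha(z)\|\le\kappa$.
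5. Let $\mathcal G$ be a product of fixed finite nets, one for each block. By (11), the nets can be chosen so that every unit product vector $z'$ has some $z\in\mathcal G$ with $\|(\mathbf I-P_\alpha(z))z'\|\le\kappa$. Then $|\mathcal G|=e^{O(\ell)}$.

Call $z\in\mathcal G$ *attached* to $f$ if $\|P_\alpha(z)z_f\|>1/4$. Every $f$ has an attached point.

The squared norm $\|P_\alpha(z)z_f\|^2$ is the probability that a sum of $\ell$ independent Bernoulli variables, with total mean $\ell d(z,z_f)^2$, is at most $\alpha\ell$. By Chebyshev's inequality, attachment forces $d(z,z_f)^2\le2\alpha$. Thus a point is attached to at most one $f$, and in that case

$$d(z,z_f)\le\delta,\qquad\|(\mathbf I-P_f)P_\alpha(z)\|\le\kappa . \tag{13}$$

### B. The Algorithm

Find $\hat u$ that minimizes, to within $\kappa$, the convex function

$$J(u)=\frac12\Big\|y'-\sum_{z\in\mathcal G}u_z\Big\|^2+\gamma\sum_{z\in\mathcal G}\|u_z\|,\qquad u_z\in\operatorname{range}P_\alpha(z).$$

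Call $z\in\mathcal G$ *heavy* if the norms $\|\hat u_{z'}\|$ with $d(z,z')\le2\delta$ sum to more than $\gamma$. Select a maximal set of heavy points with mutual distances greater than $6\delta$. For each selected $z$, output the sum of $\hat u_{z'}$ over $d(z,z')\le4\delta$. Truncate the list, or pad it with zeros, to length $F$.

After $k$ steps from zero, the proximal gradient method has objective error at most $|\mathcal G|\|u^*\|^2/(2k)$, where $u^*$ is a minimizer [2]. Here $\|u^*\|\le\|y'\|^2/(2\gamma)$, which is $e^{O(\ell)}$ w.h.p. Hence $e^{O(\ell)}$ operations suffice.

### C. Near-Orthogonality

Let $\Phi:\bigoplus_fV_f\to\mathbb C^D$ be the summation map, and let $G=\Phi^{\mathrm H}\Phi$. Let $\Phi_z$ be the restriction of $\Phi$ to the indices with $d(z,z_f)>\delta$. We claim that w.h.p.

$$\|P_\alpha(z)\Phi_z\|\le\eta\quad\text{for all }z\in\mathcal G,\qquad\|G-\mathbf I\|\le\eta . \tag{14}$$

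The projector $P_f$ is bounded by the sum of the commuting projectors that fix all but $\lfloor\beta\ell\rfloor$ specified factors of $z_f$. Hence $\mathbb EP_f\preceq\Lambda\lambda^\ell\mathbf I$, and

$$\Lambda\Big\|\sum_f\mathbb EP_f\Big\|\le\Lambda^2e^{-c_0\ell}\le\eta^3 .$$

If $d(z,z_f)>\delta$, comparison of the two product bases gives

$$\operatorname{tr}P_\beta(z)P_f\le\Lambda^2e^{-(\delta^2-2\beta)\ell}\le\eta^3 .$$

For fixed $z$, the variables $\eta^{-3}\mathbf 1\{d(z,z_f)>\delta\}\operatorname{tr}P_\beta(z)P_f$ are therefore independent, lie in $[0,1]$, and have total mean at most one. Their sum exceeds $\ell^2$ with probability at most $e^{e-1-\ell^2}$. A union bound gives, w.h.p.,

$$\sum_{f:\,d(z,z_f)>\delta}\operatorname{tr}P_\beta(z)P_f\le\ell^2\eta^3\qquad\text{for all }z\in\mathcal G\cup\{z_1,\ldots,z_F\}. \tag{15}$$

For $z=z_{f'}$, we first condition on $z_{f'}$. Since $P_\alpha(z)\preceq P_\beta(z)$, this proves the first bound in (14).

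For the second, we use the matrix Chernoff inequality [24, Th. 5.1.1]. Independent positive semidefinite $r\times r$ matrices $X_f$ of norm at most $b$ satisfy

$$\mathbb E\Big\|\sum_fX_f\Big\|\le(e-1)\Big\|\sum_f\mathbb EX_f\Big\|+b\log r .$$

In particular, $\mathbb E\|\Phi\|^2=\mathbb E\|\sum_fP_f\|=O(\ell)$.

Let $\Omega$ be the event that (15) and the separation in step 1 both hold. Fix an index set $\mathcal S$, and let $\Phi_{\mathcal S}$ and $\Phi_{\mathcal S^c}$ be the corresponding restrictions of $\Phi$, extended by zero. Condition on the $z_f$ outside $\mathcal S$. Apply the Chernoff inequality to the matrices $\Phi_{\mathcal S^c}^{\mathrm H}P_f\Phi_{\mathcal S^c}$, $f\in\mathcal S$, replacing any of norm greater than $\ell^2\eta^3$ by zero. No replacement occurs on $\Omega$, so

$$\mathbb E\left[\mathbf 1_\Omega\|\Phi_{\mathcal S}^{\mathrm H}\Phi_{\mathcal S^c}\|^2\right]\le2\eta^3\,\mathbb E\|\Phi\|^2+\ell^2\eta^3\log(F\Lambda)=O(\ell^3\eta^3).$$

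The operator $G-\mathbf I$ is four times the average of $\Phi_{\mathcal S}^{\mathrm H}\Phi_{\mathcal S^c}$ over all $\mathcal S$. Hence $\mathbb E[\mathbf 1_\Omega\|G-\mathbf I\|]=o(\eta)$, and (14) follows.

From now on, condition on the $z_f$ and $|h_f|$, subject to separation, (14), and $\max_f|h_f|\le e^\ell$. The noise $w$ and the phases $\vartheta_f$ of the $h_f$ remain random. All $o(\gamma)$ estimates below are uniform in $f$ and $z$.

### D. Construction of a Dual Vector

Put $v_f=h_fz_f$. Let $\pi_f$ be the nearest-point map from $V_f$ onto the closed convex set

$$\mathcal K_f=\{v\in V_f:\|P_\alpha(z)v\|\le\gamma\text{ for every }z\text{ attached to }f\}.$$

This set contains the ball of radius $\gamma$ in $V_f$ and is invariant under phase rotation. We first show that

$$\|\pi_f(v_f)-c_fz_f\|=o(\gamma)\qquad\text{for some scalar }c_f\text{ with }|c_f|\le\gamma . \tag{16}$$

This is clear if $|h_f|\le\gamma$. Otherwise, put $v=\pi_f(v_f)$ and $v_0=\gamma v_f/|h_f|\in\mathcal K_f$. The grid point supplied by step 5 shows that $|z_f^{\mathrm H}v|\le\gamma+\kappa|h_f|$. The variational inequality for projections then gives

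$$\|v-v_0\|^2\le\operatorname{Re}\,(v_f-v_0)^{\mathrm H}(v-v_0)\le\kappa|h_f|^2=o(\gamma^2).$$

Let $[\xi]$ denote the projection of $\xi$ onto the ball of radius $\gamma$. For $e=(e_f)\in\bigoplus_fV_f$, consider the equations

$$e_f=\pi_f(v_f+[\xi_f])-[\xi_f],\qquad\xi_f=P_f\Big(\sigma\mathbf Lw+\sum_{f'\ne f}e_{f'}\Big). \tag{17}$$

Both $\xi\mapsto[\xi]$ and $v\mapsto v-\pi_f(v)$ are nonexpansive. Also, $(\xi_f)_f=\sigma\Phi^{\mathrm H}\mathbf Lw+(G-\mathbf I)e$. By (14), the system (17) is a contraction with constant $\eta$, and it has a unique solution.

We next bound the dependence of this solution on the phases. By (16), $\|\pi_f(v_f+\xi)\|\le3\gamma$ whenever $\|\xi\|\le\gamma$. Moreover,

$$\pi_f(e^{i\vartheta}v+\xi)=e^{i\vartheta}\pi_f(v+e^{-i\vartheta}\xi).$$

For fixed $\xi_f$, the expression for $e_f$ in (17) is therefore $4\gamma$-Lipschitz in $\vartheta_f$, *however large $|h_f|$ is*. It follows that the solution $e$ is an $O(\gamma)$-Lipschitz function of $(\vartheta,w)$. By (14), each $\xi_f$ and each vector

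$$\zeta_z=P_\alpha(z)\Big(\sigma\mathbf Lw+\sum_{f:\,d(z,z_f)>\delta}e_f\Big),\qquad z\in\mathcal G,$$

is then $O(\sigma+\eta\gamma)$-Lipschitz. These vectors have mean zero, because changing the signs of all the $v_f$ and of $w$ changes the sign of $e$.

A real $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $K\ell$ with probability at most $2e^{-\ell^2/2}$ [5, Th. 5.6]. A uniform phase is a Lipschitz function of a standard Gaussian variable, so this applies to every real coordinate of $\xi_f$ and $\zeta_z$. Each vector lies in a fixed space of dimension at most $\Lambda$, and there are $e^{O(\ell)}$ coordinates in total. Thus, w.h.p.,

$$\max_f\|\xi_f\|+\max_z\|\zeta_z\|=O\left(\ell\sqrt\Lambda\,(\sigma+\eta\gamma)\right)=o(\gamma).$$

In particular, $[\xi_f]=\xi_f$, and $\|e_f-c_fz_f\|=o(\gamma)$ by (16). Define

$$p_f=v_f-e_f,\qquad r=y'-\sum_fp_f=\sigma\mathbf Lw+\sum_fe_f .$$

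Then $P_fr=\pi_f(v_f+\xi_f)\in\mathcal K_f$, and $p_f$ belongs to the normal cone of $\mathcal K_f$ at $P_fr$. Moreover,

$$\|P_\alpha(z)r\|\le\begin{cases}\gamma+\kappa\|r\|,&z\text{ attached},\\ \gamma/2,&z\text{ unattached}.\end{cases} \tag{18}$$

The first case follows from (13). In the second, at most one $f$ has $d(z,z_f)\le\delta$, and its contribution is at most $\gamma/4+o(\gamma)$. The remainder is $\zeta_z$.

### E. Accuracy of the Output

The constraints defining $\mathcal K_f$ are strictly feasible at zero, so their gradients generate the normal cone. Thus $p_f=\sum_zP_fu_z^\circ$, with the sum over points attached to $f$. Here $u_z^\circ$ is a nonnegative multiple of $P_\alpha(z)P_fr$, and it vanishes unless $\|P_\alpha(z)P_fr\|=\gamma$. Consequently,

$$\operatorname{Re}\,r^{\mathrm H}P_fu_z^\circ=\gamma\|u_z^\circ\|,\qquad\sum_{z\text{ attached to }f}\|u_z^\circ\|\le\frac{\|r\|\,\|p_f\|}{\gamma}.$$

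Set $u_z^\circ=0$ at unattached points.

W.h.p., the numbers $\|r\|$, $\sum_z\|u_z^\circ\|$, and $\sum_z\|\hat u_z\|$ are at most $M=e^{A_0\ell}$, where $A_0$ depends only on $B'$ and $I_*$. For the last one, use $J(\hat u)\le J(0)+1$. Since $A_0$ does not depend on $A$, step 3 can ensure that $\kappa M^2=o(\gamma^2)$.

Up to an additive constant,

$$J(u)=\frac12\Big\|y'-\sum_zu_z-r\Big\|^2+\sum_z\left(\gamma\|u_z\|-\operatorname{Re}\,r^{\mathrm H}u_z\right).$$

By (13), the right side is at most $2\kappa M^2$ at $u^\circ$. By (18), at $\hat u$ the attached summands total at least $-\kappa M^2$, and each unattached summand is at least $\gamma\|\hat u_z\|/2$. Since $J(\hat u)\le J(u^\circ)+\kappa$,

$$\Big\|\sum_z\hat u_z-\sum_fp_f\Big\|=o(\gamma),\qquad\sum_{z\text{ unattached}}\|\hat u_z\|=o(\gamma). \tag{19}$$

Let $\hat u_{(f)}$ be the sum of $\hat u_z$ over the points attached to $f$. By (13) and (19), $\|\sum_f(P_f\hat u_{(f)}-p_f)\|=o(\gamma)$. Since $G\succeq\mathbf I/2$, every summand has norm $o(\gamma)$. Hence

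$$\|\hat u_{(f)}-v_f\|\le\|e_f\|+o(\gamma)\le\gamma+o(\gamma). \tag{20}$$

It remains to check the clustering. By (19), every heavy point is within $3\delta$ of some $z_f$, and at most one selected point corresponds to each $f$. The ball of radius $4\delta$ about that point contains all points attached to $f$ and none attached to another index. Its output is therefore within $o(\gamma)$ of $\hat u_{(f)}$, and within $3\gamma$ of $v_f$.

Suppose instead that no selected point corresponds to $f$. If a point attached to $f$ were heavy, maximality would place a selected point within $7\delta$ of $z_f$ and within $3\delta$ of some other $z_{f'}$. This contradicts separation. No point attached to $f$ is heavy, so $\|\hat u_{(f)}\|\le\gamma$. By (20), a zero output is within $3\gamma$ of $v_f$. This proves Proposition 1. ■

## Appendix D
## Efficiency of ALS

We prove Theorem 4. Fix one filter $L$ from Lemma 4 with $R'>R$. We have $\mathbf LT(x_f)\subset V_f$ and $\|\mathbf L^{-1}\|=e^{O(N)}$. By (14), there is a $K=D^{O(1)}$, independent of $\sigma$ and $\gamma$, such that w.h.p.

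$$U^{\mathrm H}U\succeq K^{-2}\mathbf I,\qquad K^{-1}\le\|t_f\|\le K\ \text{ for all }f,\qquad\|w\|,\,F,\,N,\,\|\mathbf L^{-1}\|\le K. \tag{21}$$

Write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$.

Run the estimator of Appendix B with $\gamma=D^{-A/2}$, where $A$ is now the constant of the theorem. For large $A$, Proposition 1 applies and (10) holds for every $f$. The initial distance to $t$ can thus be made smaller than any prescribed power of $1/K$.

*Local estimates.* Let $t'$ be a tuple of rank-one terms, with $d=\|t'-t\|$ and residual $r=y-\sum_ft_f'$. Suppose that $\delta_f=\|t_f'-t_f\|/\|t_f\|\le1/2$. The sine of the angle between $t'_f$ and $t_f$ is at most $\delta_f$. Hence the squared sines of the angles between corresponding factors sum to at most $2\delta_f^2$. Expanding each factor into parallel and orthogonal parts gives

$$\|(\mathbf I-P_{T(t_f)})t_f'\|\le3\delta_f^2\|t_f\|,\qquad\|P_{T^{(n)}(t_f')}-P_{T^{(n)}(t_f)}\|\le\delta_f . \tag{22}$$

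Put $\rho=\|r\|+\sigma$. When $d$ is below a suitable fixed power of $1/K$, (21) and (22) imply

$$d\lesssim\Big\|\sum_f(t_f'-t_f)\Big\|\lesssim\rho,\qquad\|(u_f)_f\|\lesssim\Big\|\sum_fu_f\Big\|\quad\text{for }u_f\in T^{(n)}(t_f').$$

An update of dimension $n$ adds such a tuple $(u_f)$ to $t'$, and $\sum_fu_f$ is an orthogonal projection of $r$. The update is therefore unique and has length $\lesssim\|r\|$. The residual norm never increases. By induction, for large $A$ all iterates remain in this neighborhood, and $\rho$ stays below any prescribed power of $1/K$.

*Progress in one sweep.* Let $r$ be the residual at the start of a sweep, and let $\Delta$ be the decrease of $\|r\|^2$ during it. The squared changes of the residual sum to $\Delta$, so every intermediate residual is within $\sqrt{N\Delta}$ of $r$. After update $n$, the residual is orthogonal to all the current spaces $T^{(n)}(t'_f)$. By (22),

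$$\|P_{T^{(n)}(t_f)}r\|\lesssim\sqrt\Delta+\rho^2\qquad\text{for all }n,f .$$

Let $P=UU^\dagger$. Since $P_{T(t_f)}\preceq\sum_nP_{T^{(n)}(t_f)}$, (21) yields $\|Pr\|\lesssim\sqrt\Delta+\rho^2$.

By (22), $\|(\mathbf I-P)(r-\sigma w)\|\lesssim\rho^2$. The excess loss $X=\|r\|^2-\sigma^2\|(\mathbf I-P)w\|^2$ therefore satisfies

$$\left|X-\|Pr\|^2\right|\lesssim\rho^3,\qquad\rho\lesssim X_+^{1/2}+\sigma, \tag{23}$$

where $X_+=\max\{X,0\}$. It follows that $X\lesssim\Delta+X_+^{3/2}+\sigma^3$. Because $X_+\le\rho^2$ is small, the middle term can be absorbed. Thus $X\le K^c(\Delta+\sigma^3)$ for an absolute constant $c$.

One sweep replaces $X$ by $X-\Delta\le(1-K^{-c})X+\sigma^3$. After $k$ sweeps,

$$X\le\exp(-k/K^c)+K^c\sigma^3 .$$

*The final error.* Let $\tau_f=P_{T(t_f)}(t'_f-t_f)$. Since $\sum_fe_f^\circ=\sigma Pw$, the vector $Pr$ differs from $\sum_f(e_f^\circ-\tau_f)$ by $\lesssim\rho^2$ in norm. By (21)–(23),

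$$\|t'-t-e^\circ\|\lesssim\|Pr\|+\rho^2\lesssim X_+^{1/2}+\sigma^{3/2}.$$

For $A$ sufficiently large and $\sigma\le D^{-A}$, this is the bound in Theorem 4. ■
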